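# A Critical Learning Rate for Interpolation with Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide network with random features can fit noisy labels exactly and keep a bounded test error. This is the second half of the double descent curve. We ask whether it survives feature learning. We consider a two-layer network whose first layer takes one gradient step of maximal size and whose second layer then interpolates, with samples, width and dimension proportional. For the spiked weights created by such a step, we prove a necessary and sufficient condition: the error stays bounded if and only if the inverse variance of the features, conditioned on the learned coordinate, is integrable. When the condition fails, *every* interpolating second layer has diverging error, at every ratio of width to sample size. For the erf activation with a $\pm1$ second layer, this happens above an explicit critical learning rate. We find the exact exponent of the divergence at all learning rates, which reveals a second, freezing transition, and we identify the random limit of the error between the two transitions. We also show that training replaces the spectral gap of the kernel by a power law at the origin. Beyond a third threshold, no polynomial width rescues the minimum-norm interpolator.

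## 1 Introduction

Two properties set neural networks apart from classical estimators: they learn features, and they can interpolate noisy data at a moderate cost [6]. Each now has a sharp theory. The theory of interpolation mostly concerns fixed features, while the theory of learned features mostly assumes a regularized second layer.

This work studies the two together, in the simplest model where features are learned. We determine:

- exactly when interpolation with learned features has bounded test error;
- how fast the error diverges otherwise, and how this appears in the feature spectrum.

**Models —** We consider networks $f_a(x)=\sum_{j\le p}a_j\sigma(w_j^\top x)$ on $\mathbb R^d$, fitted to $n$ samples. With random $w_j$ and $n,p\propto d$, the minimum-norm interpolator has bounded error whenever $p/n>1$ [7, 8]. The reason is *self-induced regularization* [9]: the nonlinear part of $\sigma$ acts as independent noise in each feature, and hence as a ridge penalty. At initialization this noise has the same variance for all samples.

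**Gradient descent —** One large gradient step adds a rank-one spike $v$ to the weights [2]. For maximal step sizes, the statistics of the features then depend on $\kappa=v^\top x$ [3, 5]. Dandi, Pesce, Cui, Krzakala, Lu and Loureiro [1] turned this into a deterministic equivalent built on $\kappa$-dependent Hermite coefficients. They obtained the test error for a fixed ridge penalty $\lambda>0$, a finitely supported second layer and a superlinear batch.

Our starting point is that their coefficients can vanish rapidly as $|\kappa|$ grows. A sample far out along the learned direction saturates almost every neuron and loses its self-induced regularization. A fixed ridge penalty hides such samples, but an interpolator has to fit them.

**Summary of main results —**

- We give a necessary and sufficient condition for bounded interpolation error. It covers all non-affine Lipschitz activations, discrete and continuous second layers, and anisotropic bulk weights (Theorem 4.2).
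- For erf networks, we prove that the error is $n^{\gamma+o(1)}$ with an explicit $\gamma$ that has two phase transitions. The best interpolator has the same exponent as the minimum-norm one (Theorem 4.3).
- Between the transitions, the rescaled error converges to a random variable built from a Poisson process, so it has no deterministic equivalent (Theorem 4.4).
- The kernel spectrum has a power law at zero, with an exponent set by the learning rate (Theorem 4.5).
- Above a third threshold, the minimum-norm interpolator fails at every polynomial width (Theorem 4.6).

For odd smooth activations, these results apply to the actual gradient step, including batches proportional to $d$ (Lemma 3.2).

### Further related works

**Feature learning –** Intermediate step sizes are analyzed in [4]. Recent work treats two steps [10], the induced function space [11] and the dynamics of spectral outliers [12]. We know of no earlier learning-rate threshold for interpolation in this line of work.

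**Interpolation –** Diverging interpolation error is called *catastrophic* overfitting in [13]. General lower bounds of order $n/p$ or $n/(p-n)$ appear in [14, 15]; they stay bounded in our regime. The closest mechanism we know is in one dimension, where unusually close samples make minimum-norm ReLU networks catastrophic [16]. Here the inputs are nearly orthogonal, and training creates the degeneracy.

**Random matrices –** Rows with random scales are studied in [17]. Local laws for dependent features assume concentrated quadratic forms [18], which fails for the samples that dominate our frozen phase. A different failure of Gaussian equivalence is studied in [19]. We borrow the use of row-to-span distances from [20], and the freezing mechanism is that of Derrida's random energy model [21].

## 2 Notations and Setting

The samples are independent, with
$$x\sim\mathcal N(0,I_d),\qquad y=g(w^{\star\top}x)+\xi,\qquad \|w^\star\|=1.$$
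Throughout, $Z$ is a standard normal variable and "w.h.p." means with probability tending to one.

**Assumption 2.1 (Activation and labels).** $\sigma$ is Lipschitz and not affine. The link $g$ is bounded and Lipschitz. The noise $\xi$ is independent of $x$, bounded and symmetric, with variance $\tau^2>0$. None of these depends on $d$.

**Assumption 2.2 (High-dimensional regime).** $n/d\to\alpha>0$ and, except in Theorem 4.6, $p/d\to\beta\in(\alpha,\infty)$.

Training follows the two stages of [1, 2], without the ridge penalty.

1. Draw $w_j^0$ independently and uniformly on the unit sphere, and draw bounded i.i.d. scalars $a_j^0$. Put $f^0(x)=p^{-1}\sum_ja_j^0\sigma(w_j^{0\top}x)$. Take one gradient step of size $\eta p$, with $\eta$ fixed, on a batch of $n_0$ samples:
$$w_j=w_j^0+\frac{\eta a_j^0}{n_0}\sum_{\mu\le n_0}\big(y_\mu-f^0(x_\mu)\big)\sigma'(w_j^{0\top}x_\mu)\,x_\mu.\tag{1}$$
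2. Let $W$ have rows $w_j$, and put $\phi(x)=\sigma(Wx)$ and $f_a=a^\top\phi$. On $n$ fresh samples, form the matrix $\Phi$ with rows $\phi_\mu=\phi(x_\mu)$. Let $\hat a$ be the solution of $\Phi a=y$ of least Euclidean norm.

The test error, and the error of the best interpolator, are
$$\mathcal E(a)=\mathbb E_{x,y}\big(y-f_a(x)\big)^2,\qquad \mathcal E_\star=\inf\{\mathcal E(a):\Phi a=y\}.$$
If no interpolator exists, we set $\mathcal E(\hat a)=\mathcal E_\star=\infty$. We write $\Sigma=\mathbb E_x\phi\phi^\top$ and $\|f_a\|^2=a^\top\Sigma a$.

## 3 Asymptotics of the First Gradient Step

Our theorems use only the following properties of $W$. In particular, its bulk need not be isotropic.

**Definition 3.1 (Spiked weights).** Let $\pi$ be a probability measure with compact support in $\mathbb R\times(0,\infty)$. Assume it is *regular*: each ball of radius $\delta\le1$ centered in the support has mass at least $c\delta^C$.

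The weights have *profile* $\pi$ if $w_j=u_jv+b_j$, with $\|v\|=1$ and $b_j\perp v$, and there are i.i.d. pairs $(\bar u_j,\bar r_j)\sim\pi$ such that w.h.p.
$$\|B\|^2\le Cp/d,\qquad \max_{i\ne j}|b_i^\top b_j|\le d^{-2/5},\qquad \max_j\big(|u_j-\bar u_j|+|r_j-\bar r_j|\big)\le d^{-c}.$$
Here $B$ has rows $b_j$ and $r_j=\|b_j\|$. All these objects are independent of the second batch.

Finitely supported laws, uniform laws on intervals and their Lipschitz images are regular. The spiked random features model $w_j=w_j^0+\bar u_jw^\star$ of [1, 5] satisfies the definition with $\bar r_j=1$. The true gradient step satisfies it too.

**Lemma 3.2.** *Let $\sigma$ be odd with $\sigma'$ bounded and Lipschitz, let $a_j^0$ have a regular law, and let $g_1=\mathbb E[Zg(Z)]\neq0$. Suppose $d/n_0=\chi+O(d^{-c})$ with $\chi\ge0$, and $cd\le p\le d^C$. Then the weights (1) satisfy Definition 3.1 with*
$$\bar u_j=\eta a_j^0\,\mathbb E[\sigma'(Z)]\sqrt{g_1^2+\chi\mathbb Ey^2},\qquad \bar r_j^2=1+(\eta a_j^0)^2\chi\,\mathbb Ey^2\,\operatorname{Var}\sigma'(Z).$$
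*Moreover $|v^\top w^\star|\ge c$ w.h.p.*

The large-batch regime of [1] is $\chi=0$.

## 4 Main Results

Assumptions 2.1 and 2.2 are in force, and $W$ has profile $\pi$.

**Definition 4.1 (Conditional variance).** Put $V(m,r)=\operatorname{Var}\sigma(m+rZ)$ and
$$s^2(\kappa)=\int V(u\kappa,r)\,\pi(du,dr),\qquad \mathcal I=\mathbb E\big[s^{-2}(Z)\big]\in(0,\infty].$$

Thus $s^2(\kappa)$ is the average variance of a neuron given $v^\top x=\kappa$.

**Theorem 4.2 (Criterion for bounded error).** *For every $\beta>\alpha$:*

1. *If $\mathcal I<\infty$, then $\mathcal E(\hat a)=O_{\mathbb P}(1)$.*
2. *If $\mathcal I=\infty$, then $\mathcal E_\star\to\infty$ in probability.*

*In both cases, for each $M<\tau^2\mathcal I\alpha/\beta$, w.h.p. every interpolator has $\|a\|^2\ge M$.*

**The erf network –** The remaining results concern $\sigma=\operatorname{erf}$ with $\pi$ supported on $\{(\pm u,r)\}$, $u>0$. By Lemma 3.2, this is the outcome of (1) when $a_j^0\in\{\pm1\}$. Put
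$$\Lambda=r^2+\tfrac14,\qquad \theta=\Lambda/u^2,\qquad u_c=\sqrt\Lambda,\qquad u_f=\Lambda/r>u_c.$$

**Theorem 4.3 (Phase diagram).** *For the erf network, $\mathcal I<\infty$ if and only if $u<u_c$. Both $\log\mathcal E(\hat a)/\log n$ and $\log\mathcal E_\star/\log n$ converge in probability to*
$$\gamma=\begin{cases}0,&u\le u_c,\\ u^2/\Lambda-1,&u_c\le u\le u_f,\\ 4(u-r)^2,&u\ge u_f.\end{cases}$$

For the next result, define $q_n$ by $\mathbb P(s^{-2}(Z)>q_n)=1/n$, so that $q_n\asymp n^{1/\theta}(\log n)^{1-1/(2\theta)}$. Let $\varrho_n=\operatorname{Tr}(P_{\ker\Phi}\Sigma)/(p-n)$, where $P_{\ker\Phi}$ projects onto the null space of $\Phi$.

**Theorem 4.4 (Limit law).** *For the erf network, let $u_c<u<u_f$. Suppose that $g(t)\to\pm g_\infty$ as $t\to\pm\infty$, and that $|v^\top w^\star|\ge c$ w.h.p. Then $c\le\varrho_n\le C$ w.h.p., and both*
$$\frac{p-n}{q_n}\|\hat a\|^2\qquad\text{and}\qquad\frac{p-n}{\varrho_nq_n}\,\mathcal E(\hat a)$$
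*converge in law to*
$$\mathcal S_\theta=\min_{A\in\mathbb R}\sum_{i\ge1}\Gamma_i^{-1/\theta}(\xi_i-A)^2.$$
*Here $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process and the $\xi_i$ are independent copies of the noise.*

**Theorem 4.5 (Spectrum).** *For the erf network, let $F_n(t)$ be the fraction of eigenvalues of $K=\Phi\Phi^\top/p$ in $[0,t]$. There is a constant $C$ such that, for every fixed $t>0$,*
$$\mathbb P\big(s^2(Z)\le t/C\big)-o_{\mathbb P}(1)\le F_n(t)\le\mathbb P\big(s^2(Z)\le Ct\big)+o_{\mathbb P}(1).$$
*Both probabilities are of order $t^\theta(\log\frac1t)^{\theta-1/2}$ as $t\downarrow0$. If $u\ge u_c$, then $\lambda_{\min}(K)=n^{-1-\gamma+o_{\mathbb P}(1)}$.*

**Theorem 4.6 (Larger widths).** *For the erf network, let $p=n^{\rho+o(1)}$ with any fixed $\rho>1$.*

1. *If $u^2>\rho\Lambda$, then $\mathcal E_\star\ge n^{u^2/\Lambda-\rho-o_{\mathbb P}(1)}$.*
2. *If $u^2\ge(1+2r^2)\Lambda$, then the average of $\mathcal E(\hat a)$ over the noise of the second batch tends to infinity in probability, whatever the value of $\rho$.*

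**Interpretation and proof sketch –** Given $\kappa_\mu=v^\top x_\mu$, the row $\phi_\mu$ is a low-dimensional mean plus a fluctuation of squared length about $ps^2(\kappa_\mu)$. Only the fluctuation can fit noise, so each sample adds about $1/(ps^2(\kappa_\mu))$ to $\|a\|^2$. Typical test points do not saturate the neurons, and they pay for the whole of $\|a\|^2$.

When $\mathcal I=\infty$, the largest $|\kappa_\mu|$ dominate this sum. When $u>u_f$, the variance $s^2$ of these samples comes from neurons too rare to be present in the network. A few neurons then carry each such row, which changes the exponent.

The main difficulty lies in the upper bounds, since the rows have polynomially different scales and heavy-tailed, dependent entries. We build an interpolator one sample at a time. We bound the distance from each row to the span of the others by exposing its randomness in two rounds.

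## 5 Consequences of the Main Results

**The critical learning rate –** Take $\sigma=\operatorname{erf}$ and $a_j^0\in\{\pm1\}$. Then $(\mathbb E\sigma')^2=4/(3\pi)$ and $\mathbb E\sigma'^2=4/(\pi\sqrt5)$. By Lemma 3.2 and Theorems 4.2 and 4.3, interpolation after the step (1) has bounded error exactly when
$$\eta^2<\eta_c^2=\frac{15\pi}{16\big[g_1^2+(2-3/\sqrt5)\,\chi\,\mathbb Ey^2\big]}.$$
The threshold does not depend on $\alpha$ or $\beta$. For large batches $r=1$, and the three thresholds in $u$ are $\sqrt5/2$, $5/4$ and $\sqrt{15}/2$.

**The tail that governs overfitting –** Earlier work emphasizes the longer upper tail of the trained spectrum [1]. Theorem 4.5 shows that the *inverse* eigenvalues acquire a power-law tail of index $\theta$ at every positive learning rate. Interpolation fails exactly when this tail has infinite mean.

**The role of the activation and of the second layer –** For finitely supported $\pi$, the criterion is read off from the decay of $V$.

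| Activation | $V(m,r)$ in the flat region | $\mathcal I<\infty$ if and only if |
|---|---|---|
| erf | $\asymp m^{-2}e^{-2m^2/(1+4r^2)}$ | some atom has $u^2<r^2+\frac14$ |
| hard tanh | $\asymp \lvert m\rvert^{-3}e^{-m^2/(2r^2)}$ | some atom has $\lvert u\rvert<r$ |
| ReLU | $\asymp \lvert m\rvert^{-3}e^{-m^2/(2r^2)}$ | some atom has $\lvert u\rvert<r$, or $u$ takes both signs |
| tanh | $\asymp e^{-4\lvert m\rvert}$ | always |

Lemma 3.2 does not cover ReLU or hard tanh, so those rows refer to the spiked model. For tanh there is no transition, but the profile $(\pm u,1)$ has $\mathcal I\ge ce^{8u^2}$.

Suppose instead that the support of $\pi$ contains a point with $u=0$, as it does when $a_j^0$ is uniform on $[-1,1]$. The neurons with $|u|\le1/(1+|\kappa|)$ give $s^2(\kappa)\ge c(1+|\kappa|)^{-C}$. Hence $\mathcal I<\infty$ for every activation and learning rate. The neurons that barely move are the ones that absorb the noise. This is a qualitative difference between the finite vocabularies of [1] and the continuous case left open there.

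## 6 Conclusions and Limitations

Feature learning can remove the second descent, and a one-dimensional integral decides when it does.

Our results concern Gaussian inputs, a single spike and two-stage training. They do not describe joint training of both layers to interpolation. Exact exponents are proved for erf only, and below the threshold we prove boundedness without computing the limit. Theorem 4.6 gives only lower bounds. We expect the true boundary at width $n^\rho$ to be $u^2=\Lambda\min(\rho,1+2r^2)$, but we prove sharpness only at proportional width.

# Supplementary material

## A Structure of the Appendix

Appendix B collects general tools. Appendix C proves Lemma 3.2, Appendix D proves Theorem 4.2, and Appendix E proves Theorems 4.3–4.6.

Constants $c,C>0$ may change from line to line. The symbol $O(n^{-\infty})$ means $O(n^{-D})$ for every $D$. Except in Appendix C, we condition on weights satisfying Definition 3.1 and Lemma B.1. We put $L=\sqrt{2\log n}$ and $s_\mu=s(\kappa_\mu)$. Note that $\max_\mu|\kappa_\mu|\le L$ w.h.p.

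## B Preliminaries

We use two standard facts [23]. First, if $F\ge0$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then
$$\mathbb P\big(|F-(\mathbb EF^2)^{1/2}|>t\big)\le Ce^{-ct^2/\lambda^2}.\tag{2}$$
Second, an $N\times N'$ matrix with independent centered rows of sub-Gaussian norm at most $\lambda$ has operator norm at most $C\lambda(\sqrt N+\sqrt{N'})$ w.h.p.

Let $\bar\phi(\kappa)$ and $R(\kappa)$ be the mean and covariance of $\phi(x)$ given $v^\top x=\kappa$, and put $\tilde\phi=\phi-\bar\phi(\kappa)$. This conditioning follows [1, 3, 5]. Given $\kappa$, the vector $\phi$ is a $C\sqrt{p/d}$-Lipschitz function of a standard Gaussian vector. So for a fixed orthogonal projection $P$,
$$\operatorname{Tr}PR(\kappa)\ge t\quad\Longrightarrow\quad\mathbb P\big(\|P\phi\|^2<t/4\mid\kappa\big)\le Ce^{-ctd/p}.\tag{3}$$
At proportional width, the matrix $\tilde\Phi$ with rows $\tilde\phi_\mu$ satisfies $\|\tilde\Phi\|\le C\sqrt n$ w.h.p.

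Let $c_k(m,r)$ be the $k$th normalized Hermite coefficient of $z\mapsto\sigma(m+rz)$. Then $c_k=r^k\partial_m^kc_0/\sqrt{k!}$. Put $D_k=\operatorname{diag}(c_k(u_j\kappa,r_j))$ and $\Omega_{ij}=b_i^\top b_j/(r_ir_j)$. The Hermite expansion gives
$$R(\kappa)=\sum_{k\ge1}D_k\Omega^{\odot k}D_k.\tag{4}$$
By Schur's inequality, $\|\Omega^{\odot k}\|\le\|\Omega\|\le Cp/d$. Bounding row sums gives $\|\Omega^{\odot k}-I\|\le d^{-c}$ for $k\ge k_0$. Here $k_0$ is a constant, equal to $3$ at proportional width. Therefore
$$\tfrac12\sum_{k\ge k_0}D_k^2\preceq R(\kappa)\preceq C\frac pd\operatorname{diag}\big(R_{jj}(\kappa)\big).\tag{5}$$
A non-affine Lipschitz function is not a polynomial. By continuity, $R(\kappa)\succeq c_TI$ for $|\kappa|\le T$. Consequently
$$\Sigma\succeq cI,\qquad \mathcal E(a)^{1/2}\ge c\|a\|-C.\tag{6}$$

**Lemma B.1.** *W.h.p. over the weights, the following hold uniformly in $|\kappa|\le\log n$.*

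(a) *There is a subspace $\mathcal M\ni\mathbf 1$, independent of $\kappa$, with $\dim\mathcal M\le2\log^3n$ and $\operatorname{dist}(\bar\phi(\kappa),\mathcal M)=O(n^{-\infty})$.*

(b) *$R_{jj}(\kappa)=(1+O(n^{-c}))V(\bar u_j\kappa,\bar r_j)+O(n^{-\infty})$ for all $j$.*

(c) *$\max_jR_{jj}(\kappa)\le(\log n)^Cs^2(\kappa)+O(n^{-\infty})$ and $\operatorname{Tr}R(\kappa)=(1+o(1))ps^2(\kappa)+O(n^{-\infty})$.*

*Proof.* (a) Since $|c_k|\le C$ for $k\ge1$, the $k$th derivative of $\bar\phi$ has norm at most $\sqrt p\,C^k\sqrt{k!}$. Let $\mathcal M$ be spanned by $\mathbf 1$ and the derivatives at $0$ of order less than $k=\lceil\log^3n\rceil$. The Taylor remainder is at most $\sqrt p(C\log n)^k/\sqrt{k!}=O(n^{-\infty})$.

(b) Suppose $|m-m'|+|r-r'|\le\delta\le\log^{-3}n$. Within distance $r'\log n$ of $m'$, the density of $\mathcal N(m',r'^2)$ is at most $1+C\delta\log^2n$ times that of $\mathcal N(m,r^2)$. Hence
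$$V(m',r')\le\mathbb E\big(\sigma(m'+r'Z)-c_0(m,r)\big)^2\le(1+C\delta\log^2n)V(m,r)+O(n^{-\infty}).$$
Apply this in both directions with $\delta=d^{-c}\log n$.

(c) By the last display, $V(u\kappa,r)$ is constant on sets of diameter $O(\log^{-5}n)$, up to a factor $1+o(1)$ and a term $O(n^{-\infty})$. Regularity then bounds its supremum over the support of $\pi$ by $(\log n)^Cs^2+O(n^{-\infty})$. This gives the first claim.

Cover the support by $O(\log^{10}n)$ disjoint squares of side $\log^{-5}n$. W.h.p. the fraction of pairs $(\bar u_j,\bar r_j)$ in each square is within $p^{-1/3}$ of its $\pi$-mass. Together with the bound on the supremum, this gives the second claim. ∎

The next lemma is a converse to (6). It needs proof because $\Sigma$ can have eigenvalues of order $p$.

**Lemma B.2.** *At proportional width, uniformly in $a\in\mathbb R^p$,*
$$\|f_a\|^2\le O_{\mathbb P}(1)\big(\|a\|^2+\|\Phi a\|^2/n\big).$$

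*Proof.* The function $\bar f=a^\top\bar\phi$ is $C\sqrt p\|a\|$-Lipschitz. By (5) and the bound on $\tilde\Phi$,
$$\|f_a\|^2\le\mathbb E\bar f(Z)^2+C\|a\|^2,\qquad\frac1n\sum_\mu\bar f(\kappa_\mu)^2\le\frac2n\|\Phi a\|^2+C\|a\|^2.$$
Fix a large $M$ and put $N=\lceil(n/M)^{2/3}\rceil$. Cut each half-line where the Gaussian tail equals $\frac12(i/N)^{3/2}$, for $1\le i\le N$. The $i$th cell from the outside has mass of order $M\sqrt i/n$.

The variance of $Z$ conditioned on this cell is at most $C/i^2$. For $i=1$, this holds because a truncated normal has variance at most one. For $i\ge2$, the cell has length at most $C/i$, because the Gaussian hazard rate is bounded below on the half-line.

With probability at least $1-2\sum_ie^{-cM\sqrt i}$, each cell contains at least half its expected number of samples. Let $\delta_\mu$ be the mean of $(Z-\kappa_\mu)^2$ given that $Z$ lies in the cell of $\kappa_\mu$. Comparing $Z$ with each sample in its cell gives, on this event,
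$$\mathbb E\bar f(Z)^2\le\frac4n\sum_\mu\bar f(\kappa_\mu)^2+C\frac pn\|a\|^2\sum_\mu\delta_\mu.$$
Finally, $\mathbb E\sum_\mu\delta_\mu\le CM\sum_ii^{-3/2}\le CM$. ∎

**Lemma B.3 (Sequential interpolation).** *Condition on all $\kappa_\mu$, with $|\kappa_\mu|\le L$. Choose and order a subset of the samples using only these values and $W$. Let $t_k$ be a uniformly bounded function of the $k$th sample. Let $P_k$ project onto the orthogonal complement of $\mathcal M+\operatorname{span}(\phi_1,\dots,\phi_k)$. Suppose numbers $e_k\ge n^{-C}$ satisfy*
$$\sum_k\mathbb P\big(\|P_{k-1}\phi_k\|<e_k\big)\to0,\qquad\sum_k\|R(\kappa_k)\|/e_k^2\le C.$$
*Then w.h.p. there is $a\perp\mathcal M$ with $\phi_k^\top a=t_k$ for all $k$, and $\|a\|^2=O_{\mathbb P}(\sum_ke_k^{-2})$.*

*Proof.* Use the recursive least squares update: $a_0=0$ and
$$a_k=a_{k-1}+(t_k-\phi_k^\top a_{k-1})\frac{P_{k-1}\phi_k}{\|P_{k-1}\phi_k\|^2}.$$
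The increment fits the $k$th target. It is orthogonal to $\mathcal M$, to the earlier rows and to $a_{k-1}$. The $k$th sample is independent of $a_{k-1}$, so Lemma B.1(a) gives
$$\mathbb E\big[(\phi_k^\top a_{k-1})^2\mid a_{k-1}\big]\le\big(\|R(\kappa_k)\|+O(n^{-\infty})\big)\|a_{k-1}\|^2.$$
Let $m_k$ be the expectation of $\|a_k\|^2$ on the event that $\|P_{i-1}\phi_i\|\ge e_i$ for all $i\le k$. Then
$$m_k\le\Big(1+\frac{2\|R(\kappa_k)\|+O(n^{-\infty})}{e_k^2}\Big)m_{k-1}+\frac C{e_k^2}.$$
Iterating gives $m_k\le C\sum_ie_i^{-2}$. Conclude by Markov's inequality. ∎

We also use the dual basis of the rows. Let $P_{(\mu)}$ project onto the orthogonal complement of all rows but $\phi_\mu$, and put $a_\mu^*=P_{(\mu)}\phi_\mu/\|P_{(\mu)}\phi_\mu\|^2$. When $\Phi$ has rank $n$, these are the columns of its pseudoinverse. Thus
$$\phi_\nu^\top a_\mu^*=\delta_{\mu\nu},\qquad\hat a=\sum_\mu y_\mu a_\mu^*,\qquad\operatorname{Tr}(\Phi\Phi^\top)^{-1}=\sum_\mu\|P_{(\mu)}\phi_\mu\|^{-2}.\tag{7}$$

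## C Spiked Approximation: Proof of Lemma 3.2

Put $\sigma_1=\mathbb E\sigma'(Z)$ and $\psi=\sigma'-\sigma_1$. The function $\psi$ is even and centered. For a function $F$ of a sample, put $T(F)=n_0^{-1}\sum_{\mu\le n_0}F_\mu x_\mu$. Then
$$w_j=w_j^0+\eta a_j^0(\sigma_1G+\Delta_j-E_j),$$
where $G=T(y)$, $\Delta_j=T(y\psi(w_j^{0\top}x))$ and $E_j=T(f^0(x)\sigma'(w_j^{0\top}x))$. W.h.p. $\|W^0\|\le C\sqrt{p/d}$ and the data matrix has norm at most $C\sqrt{n_0}$. On this event
$$\|T(F)\|^2\le Cn_0^{-1}\sum_\mu F_\mu^2\quad\text{for every }F.\tag{8}$$

*Operator norms.* The function $f^0$ is odd and $C/\sqrt d$-Lipschitz. Gaussian concentration and (8) give $\max_j\|E_j\|\le C/\sqrt d$ w.h.p. So the matrix with rows $E_j$ has norm at most $C\sqrt{p/d}$.

Given the batch, the $\Delta_j$ are i.i.d. By (8), each is a $C$-Lipschitz function of $w_j^0$. Concentration on the sphere gives them sub-Gaussian norm $C/\sqrt d$ around their mean.

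To bound this mean, write $w^0$ as a normalized Gaussian vector. This gives $|\mathbb E_{w^0}\psi(w^{0\top}x)|\le C(1+|\|x\|-\sqrt d|)/\sqrt d$. By (8), the mean has norm at most $C/\sqrt d$ w.h.p. So the matrix with rows $\Delta_j$ also has norm at most $C\sqrt{p/d}$.

*Inner products.* Condition on $W^0$, with all inner products among $w^\star,w_1^0,\dots,w_p^0$ at most $d^{-1/2}\log d$ in absolute value. Fix $i\ne j$, and let $F,F'$ be among $y$, $y\psi(w_i^{0\top}x)$ and $y\psi(w_j^{0\top}x)$.

These bounded functions depend on $x$ only through its projection onto $\operatorname{span}(w^\star,w_i^0,w_j^0)$. Given these projections and the labels, the remaining $d-3$ coordinates of $(T(F),T(F'))$ are i.i.d. centered Gaussian pairs with cross-covariance $n_0^{-2}\sum_\mu F_\mu F'_\mu$. Bernstein's inequality and a union bound give
$$T(F)^\top T(F')=\mathbb E[Fx]^\top\mathbb E[F'x]+\frac d{n_0}\mathbb E[FF']+O(d^{-0.45})$$
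for all $i,j$, w.h.p. Likewise, the projection of $T(F)$ onto the span is $\mathbb E[Fx]+O(d^{-0.45})$.

Up to the same error, the expectations can be computed as if the three vectors were orthonormal. In that case
$$\mathbb E[yx]=g_1w^\star,\qquad\mathbb E[y\psi(w_i^{0\top}x)x]=0,\qquad \mathbb E[FF']=0\ \text{ for }F\ne F'.$$
So, up to errors $O(d^{-0.45})$ in the inner products, the vectors $G$, $w_j^0$, $\Delta_j$ for $j\le p$ are mutually orthogonal, and
$$\|G\|^2=g_1^2+\frac d{n_0}\mathbb Ey^2,\qquad\|\Delta_j\|^2=\frac d{n_0}\mathbb Ey^2\,\mathbb E\psi(Z)^2,\qquad G^\top w^\star=g_1.$$
Taking $v=G/\|G\|$ and $B=W(I-vv^\top)$ proves the lemma. ∎

## D The Criterion: Proof of Theorem 4.2

**Lower bound.** Fix $T$ and put $\mathcal I_T=\mathbb E[s^{-2}(Z);|Z|\le T]$. Define $\omega\in\mathbb R^n$ by $\omega_\mu=\xi_\mu s_\mu^{-2}\mathbf 1\{|\kappa_\mu|\le T\}$. The law of large numbers gives $\omega^\top y=n\tau^2\mathcal I_T+o_{\mathbb P}(n)$.

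Given the inputs, $\omega$ has independent, centered, bounded entries. So $\|\tilde\Phi^\top\omega\|^2$ has conditional variance at most $C_T\|\tilde\Phi\tilde\Phi^\top\|_F^2=O(n^3)$. Its conditional mean is $\tau^2\sum_{|\kappa_\mu|\le T}\|\tilde\phi_\mu\|^2s_\mu^{-4}$. By (2) and Lemma B.1(c),
$$\|\tilde\Phi^\top\omega\|^2=np\tau^2\mathcal I_T+o_{\mathbb P}(n^2).$$

Let $\omega'$ be the projection of $\omega$ onto $(\Phi\mathcal M)^\perp$. Then $\mathbb E_\xi\|\omega-\omega'\|^2\le C_T\dim\mathcal M$, so both estimates also hold for $\omega'$. Moreover $\Phi^\top\omega'\perp\mathcal M$. Lemma B.1(a) therefore gives $\|\Phi^\top\omega'\|\le\|\tilde\Phi^\top\omega'\|+o(1)$.

Every interpolator satisfies $\omega'^\top y=(\Phi^\top\omega')^\top a$. By Cauchy–Schwarz,
$$\|a\|^2\ge\tau^2\mathcal I_T\,\alpha/\beta-o_{\mathbb P}(1).$$
Letting $T\to\infty$ proves the norm bound. With (6), it proves part 2.

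**Upper bound.** Suppose $\mathcal I<\infty$. For each $c>0$, dominated convergence gives
$$n\,\mathbb Ee^{-cps^2(Z)}=\frac np\,\mathbb E\Big[s^{-2}\cdot ps^2e^{-cps^2}\Big]\to0.\tag{9}$$
In particular, $\min_\mu ps_\mu^2\ge1$ w.h.p.

Fix a small $\epsilon$, and choose $T$ with $\mathcal I-\mathcal I_T<\epsilon$. Call a sample *remote* if $|\kappa_\mu|>T$. W.h.p. the sum of $1/(ps_\mu^2)$ over remote samples is at most $\epsilon$.

Order the remote samples first, by increasing $s_\mu$. The $k$th of them then satisfies $k\le\epsilon ps_k^2$. By (5), $\|R(\kappa)\|\le C_0$, with $C_0$ independent of $T$. Using also Lemma B.1(c) and (5) for the last term, we get for small $\epsilon$
$$\operatorname{Tr}P_{k-1}R(\kappa_k)\ge\operatorname{Tr}R(\kappa_k)-C_0k-\dim\mathcal M\,\|R(\kappa_k)\|\ge ps_k^2/2.$$
For each later sample, $R(\kappa_k)\succeq c_TI$ and $\operatorname{rank}P_{k-1}\ge(p-n)/2$. Hence $\operatorname{Tr}P_{k-1}R(\kappa_k)\ge c_T'p$.

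Take $e_k^2=ps_k^2/8$ for remote samples and $e_k^2=c_T'p/4$ for the others. Then $\sum_ke_k^{-2}=O(1)$. By (3) and (9), Lemma B.3 applies with $t_k=y_k$. So $\|\hat a\|=O_{\mathbb P}(1)$, and Lemma B.2 proves part 1. ∎

## E The erf Network

### E.1 Reductions and exponents

Since erf is odd, we may change the signs of neurons and of samples $(x_\mu,y_\mu)$. We thus assume $\bar u_j=u$ for all $j$, and $\kappa_\mu=\ell_\mu L$ with $\ell_\mu\in[0,1]$. Put $h=\mathbf 1-\phi$.

We have $c_0(m,r)=\operatorname{erf}(m/\sqrt{1+2r^2})$. So $1-c_0$, and each fixed $c_k$ with $k\ge1$, is at most a polynomial in $m$ times $e^{-m^2/(1+2r^2)}$ for $m\ge0$.

Next, $1-\operatorname{erf}(t)\sim e^{-t^2}/(\sqrt\pi t)$. Tilting $\mathcal N(m,r^2)$ by $e^{-2t^2}$ gives a Gaussian with mean $m/(1+4r^2)$ and bounded variance. Hence, locally uniformly in $r$,
$$V(m,r)\sim\frac{(1+4r^2)^{3/2}}{\pi m^2}\,e^{-m^2/(2\Lambda)}\qquad(m\to\infty).$$
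It follows that $\mathcal I<\infty$ if and only if $u<u_c$, and that
$$\mathbb P\big(s^2(Z)\le t\big)\sim C\,t^\theta\big(\log\tfrac1t\big)^{\theta-1/2}\qquad(t\downarrow0).\tag{10}$$

Each fixed $c_k^2$ with $k\ge1$ is smaller than $V$ by a factor $e^{-cm^2}$ for large $m$. So (4), (5) and Lemma B.1(b) give, for $\kappa=\ell L$,
$$s^2=n^{-u^2\ell^2/\Lambda+o(1)},\qquad cs^2I\preceq R\preceq C\frac pd\,s^2I.\tag{11}$$
At proportional width and for $\ell\ge\frac12$, they also give
$$\|R-s^2I\|\le n^{-c}s^2,\qquad\|\mathbb E[h\mid\kappa]\|^2\le n^{-c}ps^2.\tag{12}$$

Define
$$\Psi_m(t)=t^2-1+4(m-rt)_+^2,\qquad J(m)=\min_{0\le t\le1}\Psi_m(t).$$
Neurons with $b_j^\top x\approx-rtL$ contribute $n^{-\Psi_{u\ell}(t)+o(1)}$ to $\mathbb E\|h\|^2$. The unconstrained minimizer of $\Psi_m$ is $m/u_f$. Direct computation gives
$$J(m)=\frac{m^2}\Lambda-1+\frac{4r^2}\Lambda(m-u_f)_+^2,\tag{13}$$
which equals $4(m-r)^2$ for $m\ge u_f$. Thus $\gamma=J(u)_+$. Formula (13) also yields
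$$1-\ell^2+J(u\ell)\le\ell^2J(u)\qquad(0\le\ell\le1).\tag{14}$$
Finally, for a continuous $F$ and an interval $\mathcal A\subset[0,1]$, Markov's inequality gives w.h.p.
$$\sum_{\mu:\,\ell_\mu\in\mathcal A}n^{F(\ell_\mu)}\le n^{\sup_{\mathcal A}(1-\ell^2+F(\ell))+o(1)}.\tag{15}$$

### E.2 Distance from a saturated row to a subspace

**Lemma E.1.** *Fix $\ell_0,c_*,\epsilon>0$, at proportional width. For large $n$, every $\ell\in[\ell_0,1]$ and every fixed projection $P$ of rank at least $c_*p$,*
$$\mathbb P\big(\|P\phi\|^2<n^{-J(u\ell)-\epsilon}\mid\kappa=\ell L\big)\le n^{-2}.$$

*Proof.* For a small $\epsilon'>0$, put $t_0=\min(u\ell/u_f,1-\epsilon')$ and $t=t_0L$. Put $N=p\,\mathbb P(Z>t)\ge n^{\epsilon'}$ and $m_*=u\kappa-rt$. Both $t$ and $m_*$ are of order $L$.

Write $Bx=B(\sqrt{1-\delta^2}\,x'+\delta x'')$, where $x',x''$ are independent standard Gaussian vectors and $\delta=\log^{-3}n$.

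*First round.* Put $z_j=-b_j^\top x'/r_j$. For a large constant $M$, let
$$I_1=\{j:z_j>t+M/t\},\qquad I_2=\{j:t-1/t\le z_j\le t+M/t\}.$$
Let $\varphi$ be the ramp that rises linearly from $0$ at $t-1/t$ to $1$ at $t$. The function $(\sum_jP_{jj}\varphi(z_j)^2)^{1/2}$ is $CL$-Lipschitz in $x'$ and has second moment at least $c_*N$. By (2), with probability $1-O(n^{-\infty})$,
$$\sum_{j\in I_1\cup I_2}P_{jj}\ge c_*N/4.$$
Apply the same argument to the ramp on $[t+(M-1)/t,\,t+M/t]$, with unit weights. Since $\mathbb P(Z>t+(M-1)/t)\le e^{1-M}\mathbb P(Z>t)$, it gives $|I_1|\le4e^{1-M}N\le c_*N/8$.

Fix such an $x'$. Let $P'$ project onto the vectors in the range of $P$ that vanish on $I_1$. Then $\|P\phi\|\ge\|P'\phi\|$, and $P'\phi$ does not involve the coordinates in $I_1$. Since $P-P'$ is a projection of rank at most $|I_1|$,
$$\sum_{j\in I_2}P'_{jj}\ge c_*N/8.$$

*Second round.* Now $\phi_j=\operatorname{erf}(m_j+\delta b_j^\top x'')$ for numbers $m_j$ determined by $x'$. For a constant $C_1$, we have $m_j\ge m_*-C_1/L$ outside $I_1$, and $|m_j-m_*|\le C_1/L$ on $I_2$.

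Replace erf by $\sigma_*(z)=\operatorname{erf}(\max(z,\,m_*-(C_1+1)/L))$, and call the resulting vector $\phi^*$. With probability $1-O(n^{-\infty})$, we have $\max_j|\delta b_j^\top x''|\le1/L$, and then $P'\phi^*=P'\phi$. The function $\|P'\phi^*\|$ is $C\delta e^{-m_*^2}$-Lipschitz in $x''$.

For $j\in I_2$, the third Hermite coefficient of $z\mapsto\sigma_*(m_j+\delta r_jz)$ is
$$\frac{(\delta r_j)^3}{\sqrt6}\,\mathbb E\operatorname{erf}'''(m_j+\delta r_jZ)+O(n^{-\infty})\ge c\delta^3e^{-m_*^2}.$$
Keep only the term $k=3$ in the Hermite expansion (4) of the covariance of $\phi^*$. This gives
$$\mathbb E_{x''}\|P'\phi^*\|^2\ge c\delta^6Ne^{-2m_*^2}.$$
The right side exceeds the squared Lipschitz constant by a factor $c\delta^4N\ge n^{\epsilon'/2}$. By (2), with probability $1-O(n^{-\infty})$,
$$\|P\phi\|^2\ge c\delta^6Ne^{-2m_*^2}=n^{-\Psi_{u\ell}(t_0)-o(1)}.$$
Finally, $\Psi_{u\ell}(t_0)\le J(u\ell)+C\epsilon'$. ∎

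### E.3 Proof of Theorem 4.3

Since $\mathcal E\ge\tau^2$, the case $u<u_c$ follows from Theorem 4.2. Let $u\ge u_c$, so that $\gamma=J(u)$.

**Lower bound.** Fix $M$ and consider the $2M$ samples with largest $\kappa_\mu$. They have $\ell_\mu=1-o_{\mathbb P}(1)$. W.h.p. they all satisfy $\max_j|b_j^\top x_\mu|/r_j\le\sqrt{2\log p}$.

Since $1-\operatorname{erf}(t)\le2e^{-t_+^2}$, the expectation of $\|h_\mu\|^2$ on this event is at most $n^{-J(u)+o(1)}$. So $\|h_\mu\|^2\le n^{-\gamma+o(1)}$ for all of them, w.h.p.

Split these samples into $M$ pairs. Given the inputs, the noise makes $|y_\mu-y_\nu|\ge c$ with probability at least $c$, independently for each pair. With probability at least $1-(1-c)^M$, some pair therefore satisfies, for every interpolator,
$$c\le|y_\mu-y_\nu|=|(h_\mu-h_\nu)^\top a|\le(\|h_\mu\|+\|h_\nu\|)\,\|a\|.\tag{16}$$
Let $M\to\infty$. With (6) and $\mathcal E\ge\tau^2$, we get $\mathcal E_\star\ge n^{\gamma-o_{\mathbb P}(1)}$.

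**Upper bound.** Put $\ell_0=\sqrt{\theta/2}$ and fix a small $\epsilon$. Define
$$e_\mu^2=cps_\mu^2\ \text{ if }\ell_\mu\le\ell_0,\qquad e_\mu^2=n^{-J(u\ell_\mu)-\epsilon}\ \text{ otherwise}.$$
In the first case, $ps_\mu^2=n^{-J(u\ell_\mu)+o(1)}\ge n^{1/2-o(1)}$. By (3), (11) and Lemma E.1, every fixed projection $P$ of rank at least $(p-n)/2$ satisfies $\mathbb P(\|P\phi_\mu\|<e_\mu\mid\kappa_\mu)\le n^{-2}$.

In particular, $\|a_\mu^*\|\le1/e_\mu$ for all $\mu$, w.h.p. By (14) and (15), for each fixed $\ell\le1$,
$$\sum_{\ell_\mu\le\ell}e_\mu^{-2}\le n^{\ell^2\gamma+2\epsilon}\quad\text{w.h.p.}\tag{17}$$

Call a sample *moderate* if $(u-\frac12)\ell_\mu\le u_f$, and *extreme* otherwise. We fit the two groups by different methods.

*Moderate samples.* Here $(u\ell-u_f)_+\le\ell/2$. So (13) gives
$$1-\ell^2-u^2\ell^2/\Lambda+J(u\ell)\le-\ell^2/(4\Lambda).$$
By (11) and (15), the moderate samples with $\ell_\mu>\ell_0$ contribute $o(1)$ to $\sum\|R(\kappa_\mu)\|/e_\mu^2$. Each sample with $\ell_\mu\le\ell_0$ contributes $O(1/p)$. Lemma B.3 therefore gives $a'\perp\mathcal M$ that fits all moderate samples, with
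$$\|a'\|^2=O_{\mathbb P}\Big(\sum_{\rm moderate}e_\mu^{-2}\Big).$$

*Extreme samples.* If $\nu$ is extreme and $\mu$ is moderate, then $s_\nu^2\le n^{o(1)}s_\mu^2$. Hence, uniformly in extreme $\nu$, w.h.p.
$$s_\nu^2\|a'\|^2\le n^{o(1)}\sum_{\rm moderate}s_\mu^2/e_\mu^2\le n^{o(1)}.$$
So the residual $y_\nu-\phi_\nu^\top a'$ has conditional mean absolute value at most $n^{o(1)}$.

At an extreme level $\ell$, we have $u\ell-r>\ell/2$, $u-r>\frac12$ and $u>u_f\ge1$. Therefore
$$J(u)-J(u\ell)=4u(1-\ell)(u+u\ell-2r)\ge2(1-\ell^2).$$
By (15), $\sum_{\rm extreme}e_\nu^{-1}\le n^{\gamma/2+\epsilon}$ w.h.p. The vector
$$a'+\sum_{\rm extreme}(y_\nu-\phi_\nu^\top a')\,a_\nu^*$$
fits all samples. By (17), the triangle inequality and Markov's inequality, its norm is at most $n^{\gamma/2+2\epsilon}$ w.h.p. The same bound holds for $\hat a$, and Lemma B.2 completes the proof. ∎

### E.4 Proof of Theorem 4.4

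**Lemma E.2.** *Let $u<u_f$. Let $E=\{\mu:\ell_\mu>\ell_1\}$, where the constant $\ell_1<1$ is close enough to $1$. Let $H$ have rows $h_\mu/(\sqrt p\,s_\mu)$, $\mu\in E$. Suppose $Q\succeq0$ has bounded norm and depends only on $W$, the $\kappa_\mu$ and the samples outside $E$. Then*
$$\big\|HQH^\top-(\operatorname{Tr}Q/p)\,I\big\|\to0\quad\text{in probability}.$$

*Proof.* Let $\kappa=\ell L$ with $\ell\in[\frac12,1]$. Then $ps^2=n^{-J(u\ell)+o(1)}$. Put $\Delta=(1-u/u_f)^2$. Strong convexity gives $\Psi_{u\ell}(t)\ge J(u\ell)+\Delta$ for all $t\ge1$.

Form $h^*$ from $h$ by capping each $-b_j^\top x/r_j$ at $(1+\epsilon)L$, with $\epsilon=\Delta/10$. Then:

- $h^*=h$ with probability at least $1-n^{-\epsilon}$;
- $\mathbb E\|h-h^*\|^2\le n^{-\Delta+o(1)}ps^2$;
- the squared Lipschitz constant of $h^*$ is at most $n^{-\Psi_{u\ell}(1+\epsilon)+3\epsilon}\le n^{-\Delta/2}ps^2$.

Apply (2) to $\|Q^{1/2}h^*\|$ and use (12). Each diagonal entry of $HQH^\top$ is then within $n^{-c}$ of $\operatorname{Tr}Q/p$, with probability at least $1-n^{-c}$.

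For $\mu\ne\nu$, put $S_\mu=\mathbb E[h_\mu h_\mu^\top\mid\kappa_\mu]$. Independence and (12) give
$$\mathbb E(h_\mu^\top Qh_\nu)^2\le C\|S_\mu\|\operatorname{Tr}S_\nu\le n^{-c}p^2s_\mu^2s_\nu^2.$$
These constants $c$ do not depend on $\ell_1$, whereas $|E|\le n^{1-\ell_1^2+o(1)}$. A union bound over the entries finishes the proof. ∎

*The weighted least squares problem.* Define $\zeta(A)_\mu=(A-y_\mu)/(\sqrt p\,s_\mu)$ for $\mu\in E$. The interpolation constraints on $E$ read
$$Ha=\zeta(\mathbf 1^\top a).$$
Let $A_*$ minimize $\|\zeta(A)\|$, and put $Y_n=\|\zeta(A_*)\|$. The number $A_*$ is a weighted mean of labels, so it is bounded.

We use the following classical fact [22]. Let $X_\mu\ge0$ be i.i.d., with a regularly varying tail of index $-\theta\in(-1,0)$ and $\mathbb P(X_\mu>q_n)=1/n$. Then the decreasing rearrangement of $(X_\mu/q_n)_{\mu\le n}$ converges in law in $\ell^1$ to $(\Gamma_i^{-1/\theta})_i$.

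By (10), this applies to $X_\mu=s_\mu^{-2}$. By (11) and (15), the samples outside $E$ contribute $o_{\mathbb P}(q_n)$ to $\sum X_\mu$. On $E$,$$y_\mu=\operatorname{sign}(v^\top w^\star)\,g_\infty+\xi_\mu+o(1)$$
in conditional mean square, uniformly in $\mu$. The constant is absorbed into $A$, so
$$pY_n^2/q_n\Rightarrow\mathcal S_\theta,\qquad 0<\mathcal S_\theta<\infty\ \text{ a.s.}\tag{18}$$
In particular, $Y_n^2=n^{\gamma+o_{\mathbb P}(1)}$ with $\gamma>0$.

All samples are moderate, since $u<u_f$. By Lemma B.3 and (17), there are $a',a''\perp\mathcal M$ that fit the targets $y_\mu$ and $\phi_\mu^\top\mathbf 1/p$, respectively, outside $E$. Their squared norms are at most $n^{\ell_1^2\gamma+3\epsilon}$ w.h.p., which is $o_{\mathbb P}(Y_n^2)$ for small $\epsilon$.

Let $P^+$ project onto the orthogonal complement of the rows outside $E$. Let $P$ project onto the orthogonal complement of these rows and $\mathcal M$. With $\nu_0=1-\alpha/\beta$, Lemma E.2 gives
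$$\|H\|=1+o_{\mathbb P}(1),\qquad HP^+H^\top=\nu_0I+o_{\mathbb P}(1),\qquad HPH^\top=\nu_0I+o_{\mathbb P}(1).$$

*Lower bound on the norm.* The vector $(I-P^+)\hat a$ is the minimum-norm interpolator of the samples outside $E$. Its norm is at most $\|a'\|$. Hence $\|HP^+\hat a\|\ge(1-o_{\mathbb P}(1))Y_n$, and $\|\hat a\|^2\ge(1-o_{\mathbb P}(1))Y_n^2/\nu_0$.

*Upper bound on the norm.* Put
$$a^\circ=A_*\mathbf 1/p+a'-A_*a'',\qquad a^\bullet=PH^\top(HPH^\top)^{-1}\big(\zeta(A_*)-Ha^\circ\big).$$
The vector $a^\circ$ fits the samples outside $E$, has $\mathbf 1^\top a^\circ=A_*$, and has norm $o_{\mathbb P}(Y_n)$. Adding $a^\bullet$ preserves the first two properties and fits $E$. The sum has squared norm $(1+o_{\mathbb P}(1))Y_n^2/\nu_0$. With (18), this proves the limit law for $\|\hat a\|^2$.

*Test error.* The difference $a^\circ+a^\bullet-\hat a$ lies in $\ker\Phi$, so it is orthogonal to $\hat a$. Pythagoras' theorem gives $\|\hat a-a^\bullet\|=o_{\mathbb P}(Y_n)$.

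The vector $\Phi a^\bullet$ vanishes outside $E$ and has entries $-h_\mu^\top a^\bullet$ on $E$. Since $\max_Es_\mu\to0$, we get $\|\Phi(\hat a-a^\bullet)\|/\sqrt n=o_{\mathbb P}(Y_n)$. Lemma B.2 then gives $\|f_{\hat a}-f_{a^\bullet}\|=o_{\mathbb P}(Y_n)$.

By (5) and Lemma B.1(a), $\|P\Sigma P\|\le C$. Applying Lemma E.2 with $Q=P\Sigma P$ yields
$$\frac{\mathcal E(\hat a)}{\|\hat a\|^2}=\frac{\operatorname{Tr}P\Sigma}{\operatorname{Tr}P}+o_{\mathbb P}(1).$$
By (6), the ratio of traces lies in $[c,C]$. The range of $P$ and $\ker\Phi$ share a subspace of codimension $o(p)$ in each. The form $\Sigma$ is $O_{\mathbb P}(1)$ on the unit spheres of both, by Lemma B.2 for the latter. So the ratio equals $\varrho_n+o_{\mathbb P}(1)$. ∎

### E.5 Proof of Theorem 4.5

Condition on the $\kappa_\mu$ and keep the rows with $\kappa_\mu\le T$. Write their centered matrix as $DU$, with $D=\operatorname{diag}(s_\mu)$. By (11), the rows of $U$ have covariances between $cI$ and $CI$, with constants independent of $T$.

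Let $U'$ have independent centered Gaussian rows with the same covariances. Then $\|U'\|\le C\sqrt p$ w.h.p. For a unit vector $z$,
$$\mathbb P\big(\|U'^\top z\|\le\epsilon\sqrt p\big)\le(C\epsilon)^p.$$
A net of mesh $c\epsilon$ has at most $(C/\epsilon)^n$ points. Since $\beta>\alpha$, a small fixed $\epsilon$ shows that the spectrum of $U'U'^\top/p$ lies in some $[c',C']$ w.h.p.

Now replace the rows of $U$ by those of $U'$, one at a time, in $\log\det(I+U^\top U/(p\lambda))$, for fixed $\lambda>0$. A row $z$ contributes $\log(1+z^\top Qz/p)$, where $Q$ is independent of $z$ and $0\preceq Q\preceq I/\lambda$. By (2), for either choice of row, this has expectation
$$\log\big(1+\operatorname{Tr}(Q\operatorname{Cov}z)/p\big)+O(p^{-1/2}).$$
So the two expected spectral measures have asymptotically equal integrals of $\log(1+t/\lambda)$, for every $\lambda$. Their first moments are bounded, so they have the same limit points. Thus all but $o_{\mathbb P}(n)$ eigenvalues of $UU^\top/p$ lie in $[c'/2,2C']$.

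Up to a perturbation of rank $o_{\mathbb P}(n)$, the matrix $DUU^\top D/p$ therefore lies between $c'D^2/2$ and $2C'D^2$. By Lemma B.1(a), restoring the means adds a matrix of rank $o(n)$ and a matrix of norm $o(1)$. Restoring the other rows changes $F_n$ by at most $\mathbb P(|Z|>T)+o_{\mathbb P}(1)$. The min–max principle and $T\to\infty$ give the bounds on $F_n$, and (10) gives their order.

Let $u\ge u_c$. Equations (7) and (17) give $\lambda_{\min}(\Phi\Phi^\top)\ge n^{-\gamma-2\epsilon}$ w.h.p. The two samples with largest $\kappa$ give
$$\lambda_{\min}(\Phi\Phi^\top)\le\tfrac12\|h_\mu-h_\nu\|^2\le n^{-\gamma+o(1)}.\qquad∎$$

### E.6 Proof of Theorem 4.6

**Part 1.** For the samples with largest $\kappa_\mu$, we now have $\mathbb E[\|h_\mu\|^2\mid\kappa_\mu]=n^{\rho-u^2/\Lambda+o(1)}$. Apply Markov's inequality, (16) and (6).

**Part 2.** We first show that w.h.p.
$$\operatorname{Tr}(B^\top P_{\ker\Phi}B)\ge cp.\tag{19}$$
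Take the samples with $s_\mu^2\ge n^{-1/2}$, and define $P_k$ as in Lemma B.3. Put $T_k=\operatorname{Tr}(B^\top P_kB)$. Then $T_0\ge cp$ and
$$T_{k-1}-T_k=\|B^\top P_{k-1}\phi_k\|^2/\|P_{k-1}\phi_k\|^2.$$
By (3) and (11), the denominator is at least $cps_k^2$, with probability $1-O(n^{-\infty})$.

The numerator has conditional mean at most $Cs_k^2(p/d)T_{k-1}$, and its square root is $Cp/d$-Lipschitz. As long as $T_{k-1}\ge p/\log n$, (2) bounds the numerator by $4Cs_k^2(p/d)T_{k-1}$, with the same probability.

By induction, $T_k\ge(1-C/d)T_{k-1}$ at every step, so the last $T_k$ is at least $cp$. The remaining $o_{\mathbb P}(n)$ rows each reduce the trace by at most $\|B\|^2\le Cp/d$. This proves (19).

If $\Phi$ has rank less than $n$, interpolation fails with positive probability over the noise, and the claim is trivial. Otherwise (7) gives
$$\mathbb E_\xi\,\mathcal E(\hat a)\ge\tau^2\sum_\mu\|f_{a_\mu^*}\|^2.$$
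Projecting onto linear functions of the part of $x$ orthogonal to $v$ gives $\|f_a\|\ge\|\tilde B^\top a\|$, where $\tilde B=\operatorname{diag}(\mathbb E\sigma'(w_j^\top x))B$. The diagonal entries converge uniformly to a positive constant.

Fix $T$ and let $\kappa_\mu\le T$. Write $c_{1,\mu}=c_1(u\kappa_\mu,r)$. The term $k=1$ of (4) gives $R(\kappa_\mu)\succeq B_\mu B_\mu^\top$, where $\|B_\mu-(c_{1,\mu}/r)B\|=o(\sqrt{p/d})$.

Condition on the other samples, and assume $\operatorname{Tr}(B^\top P_{(\mu)}B)\ge cp$, which (19) implies. Then
$$\mathbb E\|\tilde B^\top P_{(\mu)}\phi_\mu\|^2\ge\|\tilde B^\top P_{(\mu)}B_\mu\|_F^2\ge\frac1d\big(\operatorname{Tr}\tilde B^\top P_{(\mu)}B_\mu\big)^2\ge c\,c_{1,\mu}^2\frac{p^2}d.$$
The norm on the left is $Cp/d$-Lipschitz. By (2), its square exceeds a quarter of this bound with probability $1-O(n^{-\infty})$.

To bound the denominator of $a_\mu^*$, choose $\nu\ne\mu$ with $\kappa_\nu$ closest to $\kappa_\mu$. W.h.p. $|\kappa_\mu-\kappa_\nu|=o(1)$, uniformly over $\kappa_\mu\le T$. So the two conditional means differ by $o(\sqrt p)$, and (2) gives
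$$\|P_{(\mu)}\phi_\mu\|\le\|\phi_\mu-\phi_\nu\|\le3\sqrt p\,s_\mu.$$
Combining these bounds, w.h.p.
$$\mathbb E_\xi\,\mathcal E(\hat a)\ge\frac cd\sum_{\kappa_\mu\le T}\frac{c_{1,\mu}^2}{s_\mu^4}=c\alpha\,\mathbb E\Big[\frac{c_1(uZ,r)^2}{s^4(Z)};\,|Z|\le T\Big]+o_{\mathbb P}(1),$$
with $c$ independent of $T$. By Section E.1, for large $|\kappa|$,
$$\frac{c_1(u\kappa,r)^2}{s^4(\kappa)}\asymp\kappa^4\exp\Big(\frac{u^2\kappa^2}{2\Lambda(1+2r^2)}\Big).$$
The expectation therefore diverges as $T\to\infty$ whenever $u^2\ge(1+2r^2)\Lambda$. ∎
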